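\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\poly}{\mathrm{poly}}

\title{Fixed-parameter tractability of canonical polyadic decomposition over finite fields, without linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang proved that rank-$R$ canonical polyadic decomposition of a 3-dimensional tensor over a finite field $\F$ is fixed-parameter tractable in $R$ and $|\F|$, using polynomial space. We give a proof with no linear algebra, adapted from a standard reduction for biclique cover: delete repeated slices and count those that remain. The resulting dependence on $R$ is doubly exponential. A separate linear-algebra step, which the theorem does not need, lowers it to $|\F|^{O(R^2)}$.
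\end{abstract}

\section{Introduction}
Let $\T$ be a tensor of shape $n_0\times n_1\times n_2$ with entries in a field $\F$. Three \textit{factor matrices} $A\in\F^{R\times n_0}$, $B\in\F^{R\times n_1}$, $C\in\F^{R\times n_2}$ form a rank-$R$ \textit{canonical polyadic decomposition} (CPD) of $\T$ if
\[\forall i,j,k:\quad \T_{i,j,k}=\sum_{0\le r<R} A_{r,i}B_{r,j}C_{r,k}.\]

Low-rank CPDs of certain tensors give fast algorithms for matrix multiplication \cite{survey}, and several recent ones were found by searching over finite fields \cite{alphatensor} \cite{flip}. To \textit{solve} rank-$R$ CPD is to return an exact rank-$R$ CPD of a given tensor, or to report correctly that it has none. Over a finite field this is NP-hard when $R$ is unrestricted \cite{hardness}. Yang \cite[Theorem 1]{yang-fpt} showed that it is fixed-parameter tractable, in the following strong form.

\begin{theorem}[Yang]
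\label{main}
There is a function $f$ such that, for every finite field $\F$ and integer $R\ge 0$, rank-$R$ CPD of an $n_0\times n_1\times n_2$ tensor over $\F$ can be solved in $O(f(|\F|,R)+\poly(n_0,n_1,n_2,R))$ time and $O(\poly(n_0,n_1,n_2,R))$ space. Neither polynomial depends on $\F$ or $R$.
\end{theorem}

Yang's proof row-reduces a flattening of the tensor along each axis, bounds the dimension of the span of the slices, and carries CPDs back and forth through change-of-basis matrices and their inverses. It then applies brute force to the small tensor that is left. The later, faster algorithms \cite{yang-dfs} \cite{yang-faster} \cite{yang-thesis} begin with the same reduction. A different line of work uses arithmetic circuit reconstruction to handle tensors with many axes \cite{psv} \cite{bs}.

In Section \ref{fpt} we prove Theorem \ref{main} without any of this linear algebra. We reduce the tensor by deleting a repeated slice, undo the deletion by copying a column, and bound what is left by the pigeonhole principle. The proof relies on no earlier result and no field axiom, so it also works over every finite semiring.

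The idea of deleting repeats is not ours. Fleischner, Mujuni, Paulusma and Szeider \cite{biclique} delete twin vertices to show that biclique cover, which is Boolean matrix rank, is fixed-parameter tractable. The analogous argument for clique cover appears in \cite{gyarfas} \cite{gramm}. Our contribution is to observe that this argument gives all of Theorem \ref{main}, including the additive time bound and the polynomial space bound. To our knowledge it has not been used for CPD before.

Theorem \ref{main} allows any $f$, and the one from our proof is doubly exponential in $R$, so it is larger than Yang's. Section \ref{tighter} gives better bounds, and is not needed for the theorem.

\subsection{Notation}
\begin{itemize}
    \item We write $q:=|\F|$, and $n$ for the longest side of the input tensor. All sides have length at least 1.
    \item Indices start at 0, and a colon ranges over a whole axis. Thus $A_{r,:}$ is a row of $A$ and $A_{:,i}$ is a column.
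    \item The \textit{slices} of $\T$ along its three axes are the matrices $\T_{i,:,:}$, $\T_{:,j,:}$ and $\T_{:,:,k}$ respectively.
    \item For vectors $u,v$, the matrix $u\times v$ has entries $u_jv_k$.
    \item Costs are counted in field elements and field operations, as in \cite{yang-fpt}. An element or index takes unit space. An arithmetic operation, a comparison, or a step to the next element of $\F$ takes unit time.
\end{itemize}

\section{Proof of fixed-parameter tractability}
\label{fpt}
Read one slice at a time, the CPD equation says
\begin{equation}
\label{slice}
\forall i:\quad \T_{i,:,:}=\sum_{0\le r<R} A_{r,i}\,(B_{r,:}\times C_{r,:}).
\end{equation}
So \emph{equal columns of $A$ give equal slices}, and likewise for $B$ and $C$ along the other two axes. The algorithm takes the first of the following cases that applies.

\begin{enumerate}
    \item \textbf{Two slices along the same axis are equal: delete one and recurse.}

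    By symmetry, say $\T_{i,:,:}=\T_{i',:,:}$ with $i<i'$, and let $\T'$ be $\T$ without slice $i'$. By \eqref{slice}, deleting column $i'$ of $A$ turns a CPD of $\T$ into a CPD of $\T'$. Conversely, inserting a copy of column $i$ at position $i'$ turns a CPD of $\T'$ into a CPD of $\T$. So solving $\T'$ solves $\T$.

    \item \textbf{Some side is longer than $q^R$: report that there is no CPD.}

    The slices along that axis are distinct, so they need distinct columns in their factor matrix. But only $q^R$ columns of length $R$ exist.

    \item \textbf{Otherwise: try every triple $(A,B,C)$, one at a time.}

    Every side is now at most $q^R$. There are at most $q^{3Rq^R}$ triples, and each is generated and tested in $O((R+1)q^{3R})$ time.
\end{enumerate}

Case 1 occurs fewer than $3n$ times, and comparing all pairs of slices takes $O(n^4)$ time per call. Case 2 or 3 then occurs once. The total time is therefore $O(f(q,R)+\poly(n,R))$, where
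\[f(q,R):=(R+1)\,q^{3R(q^R+1)}.\]
Each of the at most $3n$ calls stores a subtensor of the input and one triple of matrices with at most $3Rn$ entries, so the space is $\poly(n,R)$. This proves Theorem \ref{main}. \qed

\medskip
The proof uses only that $\T_{i,j,k}$ is a fixed function of three columns, each drawn from a set of size $q^R$. Hence it applies unchanged over any finite semiring with $q$ elements. It also applies to integer CPDs whose factor entries must come from a given set of $q$ integers, such as $\{-1,0,1\}$.

\section{Tighter time complexity}
\label{tighter}
We now improve each of the two terms in the running time.

\subsection{Pre- and post-processing}
\label{pre}
Repeated slices can be found with a standard search tree, in the style of a Patricia trie \cite{patricia}.

\begin{lemma}
\label{repeats}
Given $m$ strings of length $L$, we can find for each one the first string equal to it, in $O(m(m+L))$ total time.
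\end{lemma}
\begin{proof}
Process the strings in order, and keep the distinct ones at the leaves of a binary tree. Each inner node asks whether a certain position holds a certain symbol, and each stored string is routed by these questions to its own leaf.

Route a new string $s$ to a leaf $t$, in $O(m)$ time. No stored string other than $t$ can equal $s$, so compare these two in $O(L)$ time. If they differ at position $p$, replace the leaf with a node that asks whether position $p$ holds $s_p$, and give it the children $s$ and $t$.
\end{proof}

Deleting a repeated slice does not change which slices along the other axes are equal, since it only removes a repeated row or column from each of them. So all deletions in Case 1 can be made with one use of Lemma \ref{repeats} per axis, with $m\le n$ and $L\le n^2$. They are undone by copying at most $3n$ columns.

The polynomial term in the running time thus becomes $O(n^3+Rn)$. For comparison, \cite{yang-fpt} obtains $O((R+1)n^3)$ for $n\ge R\ge 1$.

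\subsection{CPD solving}
An argument that works over every finite semiring cannot be expected to avoid a doubly exponential $f$. Over the Boolean semiring, an $n_0\times n_1\times 1$ tensor has a rank-$R$ CPD exactly when the edges of the corresponding bipartite graph can be covered by at most $R$ bicliques. Chandran, Issac and Karrenbauer \cite{eth} show that this cannot be decided in $2^{2^{o(R)}}\poly(n)$ time unless the Exponential Time Hypothesis fails.

Over a field, we can do better by counting linear combinations of slices. This is the reduction of \cite{yang-fpt}, carried out one slice at a time.

\begin{theorem}
\label{single}
For $R\ge 1$, rank-$R$ CPD over a field with $q$ elements can be solved in $O(n^3+Rn+Rq^{4R+1}+R^4q^{3R^2})$ time and $\poly(n,R)$ space.
\end{theorem}
\begin{proof}
Carry out Cases 1 and 2 as in Section \ref{pre}, so that every side is at most $q^R$. While some axis has more than $R$ slices, say the first axis, search through all nonzero $\lambda\in\F^{R+1}$ for a relation
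\[\sum_{0\le i\le R}\lambda_i\T_{i,:,:}=0.\]
If a CPD exists, then two of the $q^{R+1}$ combinations of the columns $A_{:,0},\dots,A_{:,R}\in\F^R$ coincide. By \eqref{slice}, the difference of their coefficient vectors is such a $\lambda$. So if the search fails, we report that there is no CPD.

If it succeeds, some slice is a linear combination of the others, and we delete that slice. As in Case 1, a CPD of the larger tensor restricts to the smaller one. By \eqref{slice}, a CPD of the smaller tensor extends to the larger one by inserting the same linear combination of the columns of $A$.

There are at most $3q^R$ rounds, each taking $O(q^{R+1}\cdot Rq^{2R})$ time. Afterwards every side is at most $R$, so Case 3 tests at most $q^{3R^2}$ triples in $O(R^4)$ time each. There are also at most $3n$ rounds, and each stores a subtensor and $R+1$ coefficients, so the space is polynomial.
\end{proof}

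For $R\ge 2$ the term $Rq^{4R+1}$ is absorbed, and we recover the bound $q^{3R^2}\poly(R)$ on $f$ from \cite[Section 2]{yang-fpt}. We do not match the sharper bounds of \cite[Section 3]{yang-fpt} and \cite{yang-faster}, the latter of which gives $q^{R^2/2+O(R)}$.

\section{Future directions}
Two questions remain about the size of $f$:
\begin{itemize}
    \item Finite fields allow $f=2^{\poly(R)}$, and the Boolean semiring does not under the Exponential Time Hypothesis. Which finite semirings allow it?
    \item Over a fixed finite field, can $f$ be taken to be $2^{o(R^2)}$?
\end{itemize}

\end{document}
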